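\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\cc}{\bm{c}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\yb}{\bar{\bm{y}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{{\bm{\theta}}}
\newcommand{\Xb}{\bar{\mathbb{X}}}
\newcommand{\Xs}{\mathbb{X}_s}
\newcommand{\Ham}{\mathrm{H}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Universal Port-Hamiltonian Neural Networks\\ without Spurious Attractors}
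\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Port-Hamiltonian neural networks with several prescribed stable equilibria are known to be almost globally asymptotically stable if their other equilibria are finite in number, hyperbolic and unstable.
This hypothesis has to be checked after training, and we show that for the existing product architecture it fails, together with the conclusion, on an open set of weights.
We remove it in two steps.
For any analytic multi-well energy, including the product, we prove that one direction of negative curvature at each other equilibrium suffices.
We then build an energy network from subharmonic functions that always has such a direction.
The resulting model is almost globally asymptotically stable for \emph{every} parameter value, in every dimension and for any number of equilibria.
It is also universal: on compact sets it approximates, with any number of derivatives, every energy covered by the earlier theorem and every smooth gradient-like system with finitely many equilibria, all hyperbolic.
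\end{abstract}

\section{Introduction}

A stability guarantee for learned dynamics is most useful when training cannot break it.
For one attractor such guarantees exist.
The stable port-Hamiltonian neural network of Roth et al.~\cite{roth} obtains one from a fully input-convex neural network (FICNN)~\cite{amos}.
Zhong et al.~\cite{zhong} drop convexity by taking the squared norm of an invertible network, which has exactly one critical point, and Jongeneel~\cite{jongeneel} studies the approximation of Lyapunov functions through invertible networks with control of derivatives.

For several attractors the available guarantees are weaker.
Nguyen et al.~\cite{nguyen} make each prescribed equilibrium locally stable, and Betteti and Laurenti~\cite{betteti} confine trajectories to an absorbing set.
Neural ODEs with planted equilibria remain universal~\cite{pacifico}, but may have further attractors.
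Di Marzo et al.~\cite{dimarzo} observe such spurious attractors in trained models and counter them by matching latent reference dynamics; their guarantee needs an exact match, which training only encourages.
Closest to this paper, Heilig et al.~\cite{heilig} multiply one Bregman divergence per equilibrium.
Their main theorem~\cite[Theorem~2]{heilig} gives almost global asymptotic stability under an assumption on all other equilibria of the trained model, which they test numerically.

Spurious minima can be excluded by the maximum principle.
This idea underlies the Coulomb memories of Bachmann et al.~\cite{bachmann} and Dembo and Zeitouni~\cite{dembo}, and we borrow it from them.
Pulling back a safe potential by a diffeomorphism is likewise classical~\cite{koditschek}.
However, those memories have a prescribed shape, and pulling back a fixed potential preserves the number and heights of its saddles.
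To our knowledge, no earlier architecture with several attractors has been shown both to exclude spurious attractors for all weights and to be universal.

\paragraph{Contributions.}
(i) We show that the product architecture has spurious attractors on an open set of weights (Theorem~\ref{thm:counter}).
(ii) We prove the stability theorem of~\cite{heilig} without finiteness or hyperbolicity (Theorem~\ref{thm:general}).
(iii) As our main result, we give a network for which almost global asymptotic stability needs no assumption on the other equilibria (Theorem~\ref{thm:main}), and we prove that it is universal (Theorems~\ref{thm:universal} and~\ref{thm:dynamics}).

\section{Mismatch between Architecture and Guarantee}
\label{sec:mismatch}

Fix a set $\Xb=\{\xb_1,\dots,\xb_m\}\subset\R^n$ of distinct points, called \emph{wells}, and consider
\begin{equation}\label{eq:ph}
  \dot{\x}=\mathrm{f}(\x)=[\mJ(\x)-\mR(\x)]\nabla\Ham(\x),
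  \qquad \mJ=-\mJ^\top,\quad \mR=\mR^\top\succeq\bm{0},\quad \mJ,\mR\in C^1 .
\end{equation}
The model of~\cite{heilig}, called ms-PHNN, takes an FICNN $F:\R^n\to\R^m$ with softplus activation $\sigma(t)=\ln(1+e^t)$ and sets
\begin{equation}\label{eq:product}
  \Ham=\prod_{k=1}^m D_k,\qquad
  D_k(\x)=F_k(\x)-F_k(\xb_k)-\nabla F_k(\xb_k)^\top(\x-\xb_k).
\end{equation}
Let $\Xs$ be the set of equilibria other than the wells.
Theorem~2 of~\cite{heilig} states that almost every trajectory converges to a well, provided that $\mR\succ\bm{0}$ and
\begin{itemize}
  \item[(A1)] $\nabla^2D_k(\xb_k)\succ\bm{0}$ for every $k$;
  \item[(A2)] $\Xs$ is finite, and each of its points is hyperbolic with an eigenvalue of positive real part.
\end{itemize}
Adding $\varepsilon\norm{\x-\xb_k}^2$ to $D_k$ enforces (A1).
Nothing in the architecture enforces (A2).

\begin{theorem}[Spurious attractors of the product Hamiltonian]\label{thm:counter}
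Let $n\ge1$, $\Xb=\{\pm\bm{e}_1\}$ and $F_1(\x)=F_2(\x)=\frac1{40}\sigma(40x_1)+\sum_{i=1}^n\sigma(x_i)$.
For this FICNN and all sufficiently close parameters, (A1) holds, and for every $\mJ$ and every $\mR\succ\bm{0}$ the system \eqref{eq:ph},\eqref{eq:product} has an exponentially stable equilibrium that is not a well.
\end{theorem}

The product also misses simple landscapes.
For $m=2$, both factors are nondecreasing along the ray $\xb_2+t(\xb_2-\xb_1)$, $t\ge0$, and so is every pointwise limit of such products.
The curved double well
\begin{equation}\label{eq:curved}
  V(x_1,x_2)=(x_1^2-1)^2+(x_2-10\sin\pi x_1)^2
\end{equation}
has wells $\pm\bm{e}_1$ and one saddle, but $V(\frac32,0)>100>V(2,0)$.
Both an unconditional guarantee and universality therefore require a different energy.

\section{Port-Hamiltonian Neural Networks without Spurious Attractors}

We learn an energy $V:\R^n\to\R$ and insert it into \eqref{eq:ph} in either of the two ways used in~\cite{heilig}.
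\begin{itemize}
  \item[(S1)] \emph{Full dissipation.} The state dimension is $n_x=n$, $\Ham=V$, and $\mR(\x)\succ\bm{0}$ for all $\x$.
  \item[(S2)] \emph{Separable canonical form.} The state is $\x=(\q,\p)$ with $n_x=2n$, and
  \[
    \Ham=T(\p)+V(\q),\qquad
    \mJ=\begin{bmatrix}\bm{0}&\bm{I}\\-\bm{I}&\bm{0}\end{bmatrix},\qquad
    \mR=\operatorname{diag}(\bm{0},\mR_p(\x)),\quad \mR_p(\x)\succ\bm{0}.
  \]
  Here $T$ is analytic and convex with $T(\bm{0})=0$, $\nabla T(\bm{0})=\bm{0}$ and $\nabla^2T(\bm{0})\succ\bm{0}$.
  We identify a critical point $\cc$ of $V$ with the state $(\cc,\bm{0})$.
\end{itemize}
In both cases $\mJ-\mR$ is invertible, so the equilibria are the critical points of $V$.
We write $V$ as a decreasing function of a potential $U$ that has poles at the wells and satisfies $\Delta U>0$ elsewhere.
At a critical point, $U$ then curves upwards in some direction, and $V$ curves downwards.

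\paragraph{Power-mean energy.}
The smallest change to the ms-PHNN keeps its FICNN, adds $\varepsilon\norm{\x-\xb_k}^2$ with $\varepsilon>0$ to each $D_k$, and replaces the product by
\begin{equation}\label{eq:mean}
  V_\bth=\Big(\sum_{k=1}^m D_k^{-s}\Big)^{-1/s},
  \qquad s\in\{1,2,\dots\},\quad s+1>\frac n2+\frac{\Lambda}{4\varepsilon}.
\end{equation}
The number $\Lambda$ is computed from the weights by the recursion \eqref{eq:Lambda}.
We do not claim that \eqref{eq:mean} is universal.

\paragraph{Subharmonic energy.}
Our main model uses two radial kernels, a softened Newton kernel and a pole:
\begin{equation}\label{eq:kernels}
  \Gamma_\rho(\y)=
  \begin{cases}
    \frac1{2-n}(\norm{\y}^2+\rho^2)^{1-n/2},& n\ne2,\\[2pt]
    \frac12\ln(\norm{\y}^2+\rho^2),& n=2,
  \end{cases}
  \qquad
  P_\rho(\y)=\frac{\rho^2(\norm{\y}^2+\rho^2)^{n/2}}{\norm{\y}^{2n}}.
\end{equation}
Let $\Phi$ be a finite composition of planar layers~\cite{rezende}, each of the form
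\begin{equation}\label{eq:layer}
  \x\mapsto\x+\bm{w}\,\sigma(\bm{a}^\top\x+b),\qquad \bm{a}^\top\bm{w}>-1,
\end{equation}
and let $\psi$ be a monotone scalar network with finitely many units,
\begin{equation}\label{eq:psi}
  \psi(t)=c_0t+\sum_{i\ge1} c_i\big(\tanh(\gamma_it+\beta_i)-\tanh\beta_i\big),
  \qquad c_0>0,\quad c_i,\gamma_i\ge0 .
\end{equation}
With $\yb_k=\Phi(\xb_k)$, the \emph{subharmonic port-Hamiltonian neural network} (sh-PHNN) is \eqref{eq:ph} with
\begin{subequations}\label{eq:sh}
\begin{gather}
  g(\y)=\sum_{k=1}^mP_\rho(\y-\yb_k),\qquad
  v(\y)=\sum_{j=1}^N\alpha_j\Gamma_{\rho_j}(\y-\bm{z}_j)-\sum_{k=1}^m\Gamma_\rho(\y-\yb_k),\\
  U=\tau g\,\sigma\Big(\frac{g+v}{\tau g}\Big),\qquad
  V_\bth(\x)=\psi\big(U(\Phi(\x))^{-1/n}\big),
\end{gather}
\end{subequations}
where $\rho,\rho_j,\tau>0$, $\bm{z}_j\in\R^n$, $\alpha_j\ge0$ and $\sum_j\alpha_j<m$.
In \eqref{eq:mean} and \eqref{eq:sh} we set $V_\bth=0$ at the wells.

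The poles create the wells, the charges $\alpha_j$ shape the barriers between them, and the softplus keeps $U$ positive.
The energy is given in closed form, and evaluating it does not require inverting $\Phi$.
All inequality constraints can be built in by softplus or softmax reparametrisations.
The wells may be fixed or learned, as long as they are distinct.

\subsection{Stability Analysis}

Theorem~\ref{thm:counter} and the results of this subsection are proved in Appendix~\ref{app:stability}.

\begin{definition}[Trap-free energy]
A \emph{multi-well energy} for $\Xb$ is a coercive $V\in C^\infty(\R^n,[0,\infty))$ that vanishes exactly on $\Xb$ and has positive definite Hessian there.
It is \emph{trap-free} if $\nabla^2V$ has a negative eigenvalue at every other critical point.
\end{definition}

The other critical points of a trap-free energy may be degenerate, and they may form continua.
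Let $\mathcal{W}^s(\Xs)$ be the set of initial states whose trajectory converges to a point of $\Xs$.

\begin{theorem}[Almost global asymptotic stability without hyperbolicity]\label{thm:general}
Consider \eqref{eq:ph} under (S1) or (S2) with an analytic multi-well energy $V$.
\begin{itemize}
  \item[(a)] Every well is locally exponentially stable. Every trajectory has finite length and converges to an equilibrium.
  \item[(b)] If $V$ is trap-free, then $\mathcal{W}^s(\Xs)$ is closed and has Hausdorff dimension at most $n_x-1$, so it is a nowhere dense null set. Every trajectory starting outside it converges exponentially to a well.
  \item[(c)] If $V$ is not trap-free, there is a nonnegative $B\in C_c^\infty(\R^n\setminus\Xb)$ such that, for every $\eta>0$, the system with energy $V+\eta B$ has an exponentially stable equilibrium outside $\Xb$.
\end{itemize}
\end{theorem}

Under (A1) the product \eqref{eq:product} is an analytic multi-well energy, and (A2) makes it trap-free (Theorem~\ref{thm:linear}).
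Thus (b) contains Theorem~2 of~\cite{heilig} and its separable version.
By (c), the remaining condition is necessary for a guarantee that survives small perturbations of the energy.
Our networks satisfy it automatically.

\begin{theorem}[Almost global asymptotic stability for every parameter value]\label{thm:main}
Let $n,m\ge1$.
For every parameter value, the energies \eqref{eq:mean} and \eqref{eq:sh} are analytic trap-free multi-well energies.
Consequently, for all $\mJ$, $\mR$ and $T$ as in (S1) or (S2), the wells are locally exponentially stable and all other equilibria are linearly unstable.
Every trajectory starting outside a closed set of Hausdorff dimension at most $n_x-1$ converges exponentially to a well.
\end{theorem}

\subsection{Approximation Analysis}

Subharmonicity is much stronger than the absence of local maxima, so one might expect the guarantee to cost expressivity.
The next two results, proved in Appendix~\ref{app:approx}, show that it does not.

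\begin{theorem}[Universal approximation of trap-free energies]\label{thm:universal}
Let $V^\star$ be any trap-free multi-well energy for $\Xb\subset\R^n$.
For every compact $K\subset\R^n$, integer $r\ge0$ and $\delta>0$, there is an energy \eqref{eq:sh} with the same wells such that $\norm{V_\bth-V^\star}_{C^r(K)}<\delta$.
\end{theorem}

This covers every ms-PHNN that satisfies (A1) and (A2).
In the proof, $\Phi$ rescales the coordinates near each saddle until the Laplacian of the target is negative there.
A sufficiently convex decreasing function of the target is then subharmonic away from the wells, and its Laplacian is the charge distribution that the $\alpha_j$ discretise.

As in~\cite{heilig}, all wells have the same energy.
Under (S1) this does not restrict the dynamics.
Call a smooth vector field \emph{gradient-like} if some smooth coercive function is strictly decreasing in time along each of its nonconstant solutions.
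Let
\begin{equation}\label{eq:JR}
  \mJ_\bth=\bm{N}_1-\bm{N}_1^\top,\qquad \mR_\bth=\bm{N}_2\bm{N}_2^\top+\varepsilon\bm{I},
\end{equation}
where $\bm{N}_1,\bm{N}_2$ are matrix-valued softplus networks with one hidden layer and $\varepsilon>0$ is a parameter.

\begin{theorem}[Universal approximation of multistable dynamics]\label{thm:dynamics}
Let $\mathrm{f}^\star$ be a gradient-like vector field on $\R^n$ with finitely many equilibria, all hyperbolic, and let $\Xb$ be the set of its sinks.
Let $K$ be compact, $r\ge1$ and $\delta>0$.
Then there is an sh-PHNN $\mathrm{f}_\bth$ of type (S1), with matrices \eqref{eq:JR} and wells $\Xb$, such that $\norm{\mathrm{f}_\bth-\mathrm{f}^\star}_{C^r(K)}<\delta$.
Given a compact subset $K_0$ of the union of the basins of the sinks, one can also ensure that the two trajectories from any $\x_0\in K_0$ stay within distance $\delta$ for all $t\ge0$ and converge to the same well.
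\end{theorem}

\section{Examples}

\paragraph{Benchmark systems.}
The three potentials fitted in~\cite{heilig} are trap-free.
The Duffing potential $\frac14(q^2-1)^2$ has one other critical point, with $V''(0)=-1$.
The asymmetric potential is a positive multiple of $(q+\frac32)^2(q-2)^2((q-1)^2+\frac12)$.
Its other critical points solve $4z^3+4z^2-2z+1=0$ with $z=q-1$.
This cubic has negative discriminant, so its only real root is simple and gives the maximum between the wells.
The four-magnet potential is a positive multiple of $(x^2+y^2-2)^2+16x^2y^2$.
The other critical points of this polynomial are the origin, with Hessian $-8\bm{I}$, and the four points $x^2=y^2=\frac15$, with Hessian eigenvalues $16$ and $-\frac{64}5$.
Theorem~\ref{thm:universal} applies to all three, and also to \eqref{eq:curved}.

\paragraph{Systems beyond the earlier assumptions.}
On $\R^3$, the energy $(\norm{\x}^2-1)^2+x_1^2+x_2^2$ has wells $\pm\bm{e}_3$, a nondegenerate maximum at the origin, and the circle of critical points $x_3=0$, $\norm{\x}^2=\frac12$, on which $\partial_3^2V=-2$.
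It violates both finiteness and hyperbolicity in (A2), but Theorems~\ref{thm:general}(b) and~\ref{thm:universal} apply.
The damped oscillator with tilted potential $\frac14(q^2-1)^2+\frac1{10}q$ has wells of different depths and is covered by Theorem~\ref{thm:dynamics}.

\section{Conclusion}

Almost global asymptotic stability of several prescribed equilibria can be a property of the architecture, as global stability is for one equilibrium, and it is compatible with universal approximation.
The stability guarantee holds on the whole state space.
The approximation results hold on compact sets and give no bound on the network size.
Wells of unequal depth are covered at the level of the vector field, but not within the canonical form (S2).
We have not run training experiments and make no claim about optimisation speed.

\appendix

\section{Notation}
\begin{itemize}
  \item $\norm{\cdot}$ is the Euclidean norm and $\bm{e}_i$ is the $i$-th unit vector.
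  \item $\nabla$, $\nabla^2$, $\Delta$ and $\mathrm{D}$ are the gradient, Hessian, Laplacian and Jacobian, and $*$ is convolution.
  \item Smooth means $C^\infty$, analytic means real analytic, and $C_c^\infty$ denotes smooth functions of compact support.
  \item A function is coercive if it tends to $+\infty$ as $\norm{\x}\to\infty$.
  \item $\norm{\cdot}_{C^r(K)}$ is the largest supremum over $K$ of a partial derivative of order at most $r$, in absolute value.
  \item $\mathcal{F}_t$ is the flow, and a dot denotes the derivative along it.
  \item A matrix is Hurwitz if all its eigenvalues have negative real part. A sink is an equilibrium with Hurwitz linearisation.
\end{itemize}

\section{Stability Analysis}
\label{app:stability}

We first show that the two energy networks are trap-free.
We then relate the linearised dynamics to the Hessian, study the trajectories that stay near an unstable equilibrium, and finally prove convergence.

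\subsection{Properties of the energy networks}

\begin{theorem}[Subharmonic certificate]\label{thm:certificate}
Let $\Phi$ be an analytic diffeomorphism of $\R^n$ and $\yb_k=\Phi(\xb_k)$.
Let $\psi:\R\to\R$ be analytic with $\psi(0)=0$ and $\inf\psi'>0$, and let $s>0$.
Suppose that $U$ is positive and analytic on $\R^n\setminus\{\yb_1,\dots,\yb_m\}$ and that
\begin{itemize}
  \item[(i)] $\Delta U>0$;
  \item[(ii)] $U(\y)\to0$ as $\norm{\y}\to\infty$;
  \item[(iii)] $U=D^{-s}A$ near each $\yb_k$, where $A>0$ and $D$ are analytic at $\yb_k$, and $D$ has a nondegenerate minimum $D(\yb_k)=0$.
\end{itemize}
Then $V=\psi(U^{-1/s})\circ\Phi$, extended by zero to $\Xb$, is an analytic trap-free multi-well energy.
\end{theorem}
\begin{proof}
Near $\yb_k$, the function $U^{-1/s}=DA^{-1/s}$ is analytic and has a nondegenerate minimum with value zero.
Composition with $\psi$ and $\Phi$ preserves this.
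Away from the wells $V$ is positive and analytic.
It is coercive by (ii), because $\Phi$ is proper and $\psi(t)\to\infty$ as $t\to\infty$.

Put $h(t)=\psi(t^{-1/s})$, so that $h'<0$.
If $\x\notin\Xb$ is a critical point of $V$ and $\y=\Phi(\x)$, then $\nabla U(\y)=\bm{0}$, and hence
\[
  \nabla^2V(\x)=h'(U(\y))\,\mathrm{D}\Phi(\x)^\top\,\nabla^2U(\y)\,\mathrm{D}\Phi(\x).
\]
By (i), $\nabla^2U(\y)$ has a positive eigenvalue, so $\nabla^2V(\x)$ has a negative one.
\end{proof}

\begin{theorem}[Kernel inequalities]\label{thm:kernels}
Let $\rho>0$.
Then $\Delta\Gamma_\rho>0$ on $\R^n$ and $\Delta P_\rho>\Delta\Gamma_\rho$ on $\R^n\setminus\{\bm{0}\}$.
The function $e_\rho$ on $(0,\infty)$ defined by
\[
  e_\rho(\norm{\y}^2)=P_\rho(\y)-\Gamma_\rho(\y)+\Gamma_0(\y)
\]
satisfies $e_\rho'<0$.
As $\rho\to0$, it tends to zero with all derivatives, locally uniformly on $(0,\infty)$.
\end{theorem}
\begin{proof}
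In this proof write $r=\norm{\y}$. Differentiation gives
\[
  \nabla\Gamma_\rho=(r^2+\rho^2)^{-n/2}\,\y,\qquad
  \Delta\Gamma_\rho=n\rho^2(r^2+\rho^2)^{-n/2-1}.
\]
With $t=\ln r$ we have $P_\rho=e^{\ell(t)}$, where $\ell(t)=2\ln\rho-nt+\frac n2\ln(1+\rho^2e^{-2t})$.
The function $\ell$ is convex and $\ell'\le-n$.
On radial functions $\Delta=r^{-2}(\partial_t^2+(n-2)\partial_t)$, so
\[
  \Delta P_\rho=r^{-2}P_\rho\big(\ell''+\ell'(\ell'+n-2)\big)
  \ge2n\,r^{-2}P_\rho\ge2n\rho^2r^{-n-2}>\Delta\Gamma_\rho .
\]
Since $\Gamma_0$ is harmonic for $r>0$, it follows that
\[
  r^{n-1}\partial_r(P_\rho-\Gamma_\rho+\Gamma_0)=r^{n-1}\partial_rP_\rho+1-r^n(r^2+\rho^2)^{-n/2}
\]
is strictly increasing in $r$.
It tends to zero as $r\to\infty$, so it is negative.
The last claim is immediate from \eqref{eq:kernels}.
\end{proof}

To define $\Lambda$, write the FICNN through its pre-activations,
\[
  \bm{u}_0=\bm{L}_0\x+\bm{b}_0,\qquad
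  \bm{u}_j=\bm{W}_j\sigma(\bm{u}_{j-1})+\bm{L}_j\x+\bm{b}_j\quad(1\le j\le d),\qquad F=\bm{u}_d,
\]
with entrywise nonnegative $\bm{W}_j$.
Let $\bm{l}_j$ be the vector of Euclidean norms of the rows of $\bm{L}_j$.
Starting from $\bm{G}_0=\bm{l}_0$ and $\bm{B}_0=\bm{0}$, and squaring entrywise, set
\begin{equation}\label{eq:Lambda}
  \bm{G}_j=\bm{W}_j\bm{G}_{j-1}+\bm{l}_j,\qquad
  \bm{B}_j=\bm{W}_j\big(\bm{B}_{j-1}+\tfrac14\bm{G}_{j-1}^2\big),\qquad
  \Lambda=\max_k(\bm{B}_d)_k .
\end{equation}

\begin{theorem}[Both energy networks are trap-free]\label{thm:trapfree}
For every parameter value, \eqref{eq:mean} and \eqref{eq:sh} are analytic trap-free multi-well energies.
\end{theorem}
\begin{proof}
We verify the hypotheses of Theorem~\ref{thm:certificate}.

\emph{Power-mean energy.}
Take $\Phi$ and $\psi$ to be the identity and $U=\sum_kD_k^{-s}$.
We have $0<\sigma'<1$, $0<\sigma''\le\frac14$ and $\Delta\sigma(u)=\sigma''(u)\norm{\nabla u}^2+\sigma'(u)\Delta u$.
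By induction, $\bm{G}_j$ bounds the gradient norms and $\bm{B}_j$ the Laplacians of the entries of $\bm{u}_j$.
Thus $\Delta D_k\le\Lambda+2n\varepsilon$.
Since $D_k$ is $2\varepsilon$-strongly convex with minimum zero, $\norm{\nabla D_k}^2\ge4\varepsilon D_k$.
Away from $\xb_k$ this yields
\[
  \Delta D_k^{-s}=sD_k^{-s-2}\big((s+1)\norm{\nabla D_k}^2-D_k\Delta D_k\big)
  \ge sD_k^{-s-1}\big(4\varepsilon(s+1)-\Lambda-2n\varepsilon\big)>0 ,
\]
which gives (i).
Each $D_k$ is coercive, which gives (ii).
For (iii), take $D=D_k$ and $A=1+D_k^s\sum_{l\ne k}D_l^{-s}$, which is analytic because $s$ is an integer.

\emph{Subharmonic energy.}
A layer \eqref{eq:layer} acts on $t=\bm{a}^\top\x$ by $t\mapsto t+\bm{a}^\top\bm{w}\,\sigma(t+b)$, whose derivative is at least $\min\{1,1+\bm{a}^\top\bm{w}\}>0$.
Solving first for $t$ and then for $\x$ shows that the layer is an analytic diffeomorphism of $\R^n$.
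Moreover, $\psi(0)=0$ and $\psi'\ge c_0$.

Put $u=g+v$.
Theorem~\ref{thm:kernels} gives $\Delta g>0$ and $\Delta u>0$ away from the poles.
We have $U=\Pi(u,g)$ with $\Pi(u,g)=\tau g\,\sigma(u/(\tau g))$.
As the perspective of a convex function, $\Pi$ is convex on $\R\times(0,\infty)$.
With $t=u/(\tau g)$, its partial derivatives are $\Pi_u=\sigma'(t)>0$ and $\Pi_g=\tau(\sigma(t)-t\sigma'(t))>0$; the latter holds because $\sigma(t)>\max\{t,0\}$.
Therefore $\Delta U\ge\Pi_u\Delta u+\Pi_g\Delta g>0$, which is (i).

As $\norm{\y}\to\infty$ we have $g\to0$.
If $n\ge3$, then $v\to0$.
If $n\le2$, then $v=(\sum_j\alpha_j-m)\Gamma_0+O(1)\to-\infty$.
In both cases $0<U\le\max\{u,0\}+\tau g\ln2\to0$, which is (ii).

Finally, $\norm{\y-\yb_k}^{2n}g$ is analytic at $\yb_k$ with value $\rho^{n+2}>0$.
Hence $1/g$ extends analytically by zero, and (iii) holds with $s=n$, $D=\norm{\y-\yb_k}^2$ and $A=D^ng\cdot\tau\sigma((1+v/g)/\tau)$.
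\end{proof}

The term $n/2$ in \eqref{eq:mean} is needed.
Take $F=0$, so that $\Lambda=0$, and the $2n$ wells $\pm\bm{e}_i$.
By symmetry, $\nabla U(\bm{0})=\bm{0}$ and $\nabla^2U(\bm{0})$ is a multiple of the identity, with the sign of $2s+2-n$.
So for $s+1<n/2$ the origin is a nondegenerate local minimum of the energy.

\subsection{Local stability}

\begin{theorem}[Linearisation at a possibly degenerate critical point]\label{thm:linear}
Consider \eqref{eq:ph} under (S1) or (S2) with any smooth $V$.
Let $\cc$ be a critical point of $V$ and $\mA=\mathrm{D}\mathrm{f}(\cc)$.
Then $\mA$ has an eigenvalue with positive real part if and only if $\nabla^2V(\cc)$ has a negative eigenvalue.
If $\nabla^2V(\cc)\succ\bm{0}$, then $\mA$ is Hurwitz.
\end{theorem}
\begin{proof}
We have $\mA=(\mJ-\mR)\mS$ with $\mS=\nabla^2\Ham$, all matrices being evaluated at $\cc$.

Suppose that $\nabla^2V(\cc)\succeq\bm{0}$, so that $\mS\succeq\bm{0}$, and that $\mA\bxi=\lambda\bxi$ with $\operatorname{Re}\lambda>0$.
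Then
\[
  \operatorname{Re}\lambda\cdot\bxi^*\mS\bxi=\operatorname{Re}(\bxi^*\mS\mA\bxi)=-(\mS\bxi)^*\mR\,\mS\bxi\le0 .
\]
Hence $\mS\bxi=\bm{0}$, so $\lambda\bxi=\bm{0}$ and $\bxi=\bm{0}$.
This proves ``only if''.
For the remaining claims we have $\mS\ne\bm{0}$.

Under (S1), let $\gamma$ be the smallest modulus of a nonzero eigenvalue of $\mS$, and let $Q=\bxi^\top\mS\bxi$ along a real solution of $\dot\bxi=\mA\bxi$.
Since $\norm{\mS\bxi}^2\ge\gamma|Q|$,
\[
  \dot Q=-2(\mS\bxi)^\top\mR\,\mS\bxi\le-2\gamma\lambda_{\min}(\mR)\,|Q| .
\]
If $\mS$ has a negative eigenvalue, we can start with $Q<0$.
Then $|Q|$ grows exponentially, so $\mA$ has an eigenvalue with positive real part.
If $\mS\succ\bm{0}$, every solution decays exponentially.

Under (S2), eliminating the momentum shows that $\lambda$ is an eigenvalue of $\mA$ exactly when
\[
  \bm{C}(\lambda)=\lambda^2\,\nabla^2T(\bm{0})^{-1}+\lambda\mR_p+\nabla^2V(\cc)
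\]
is singular.
If $\nabla^2V(\cc)$ has a negative eigenvalue, the smallest eigenvalue of the symmetric matrix $\bm{C}(\lambda)$ is negative at $\lambda=0$ and positive for large real $\lambda$.
It therefore vanishes at some $\lambda>0$.
If $\nabla^2V(\cc)\succ\bm{0}$ and $\bm{C}(\lambda)\bxi=\bm{0}$ with $\bxi\neq\bm{0}$, then $\bxi^*\bm{C}(\lambda)\bxi=0$ is a quadratic equation with positive coefficients, so $\operatorname{Re}\lambda<0$.
\end{proof}

\subsection{Analysis of other equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The Hessian of $F_1$ is positive definite everywhere, so (A1) holds.
Let $D$ be the divergence centred at $-\bm{e}_1$.
Since $\sigma(t)-\sigma(-t)=t$, the divergence centred at $\bm{e}_1$ is $D(-\x)$.
Thus $\Ham(\x)=D(\x)D(-\x)$ and $\nabla\Ham(\bm{0})=\bm{0}$.
Each neuron contributes a nonnegative amount to $D$, and direct computation gives
\[
  D(\bm{0})\ge\sigma(0)-\sigma(-1)-\sigma'(-1)>\tfrac1{10},\qquad
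  \nabla D(\bm{0})=b\,\bm{e}_1,\qquad
  \nabla^2D(\bm{0})=\tfrac14\bm{I}+10\,\bm{e}_1\bm{e}_1^\top ,
\]
where $b=1-\sigma'(-1)-\sigma'(-40)\in(0,1)$.
Hence
\[
  \nabla^2\Ham(\bm{0})=2D(\bm{0})\nabla^2D(\bm{0})-2b^2\bm{e}_1\bm{e}_1^\top\succ\bm{0}.
\]
By the implicit function theorem this nondegenerate minimum persists under small changes of the parameters, as does (A1) by continuity.
It is exponentially stable by Theorem~\ref{thm:linear}.
\end{proof}

The next statement is a weak form of the centre-stable manifold theorem~\cite{shub}.
We include the usual cone argument, which needs only a $C^1$ vector field.

\begin{theorem}[Trajectories that stay near an unstable equilibrium]\label{thm:cone}
Let $\cc$ be an equilibrium of a $C^1$ vector field on $\R^{n_x}$ whose linearisation $\mA$ has an eigenvalue with positive real part.
Then $\cc$ has an open neighbourhood $\mathcal{N}$ such that $Z=\{\x:\mathcal{F}_t(\x)\in\mathcal{N}\text{ for all }t\ge0\}$ has Hausdorff dimension at most $n_x-1$.
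\end{theorem}
\begin{proof}
Split $\R^{n_x}=\mathbb{E}^u\oplus\mathbb{E}^{cs}$ into the invariant subspaces of $\mA$ for the eigenvalues with positive and nonpositive real part.
Use the norm $\max\{\norm{\bxi^u},\norm{\bxi^{cs}}\}$.
On $\mathbb{E}^u$ the map $e^{t\mA}$ expands exponentially in $t$, and on $\mathbb{E}^{cs}$ it grows at most polynomially.
So we can fix $t>0$ and $b\ge0$ with
\[
  \norm{e^{t\mA}\bxi^{cs}}\le b\norm{\bxi^{cs}},\qquad \norm{e^{t\mA}\bxi^u}\ge(b+3)\norm{\bxi^u}.
\]
Since $\mathrm{D}\mathcal{F}_t(\cc)=e^{t\mA}$, the map $\mathcal{F}_t-e^{t\mA}$ is $1$-Lipschitz on a small ball $\mathcal{N}$ around $\cc$.

Suppose that the difference $\bxi$ of two points of $Z$ satisfies $\norm{\bxi^u}>\norm{\bxi^{cs}}$.
Their images under $\mathcal{F}_t$ lie in $Z$, and the new difference $\tilde\bxi$ satisfies $\norm{\tilde\bxi^u}\ge(b+2)\norm{\bxi^u}$ and $\norm{\tilde\bxi^{cs}}\le(b+1)\norm{\bxi^u}$.
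The strict inequality thus persists, and the distance at least doubles at each iteration.
This is impossible in the bounded set $\mathcal{N}$.
Hence $Z$ is the graph of a $1$-Lipschitz map over a subset of $\mathbb{E}^{cs}$, and $\dim\mathbb{E}^{cs}\le n_x-1$.
\end{proof}

\subsection{Almost global asymptotic stability}

We use the {\L}ojasiewicz inequality~\cite{loj}: if $E$ is analytic near $\x^\star$, there are $\vartheta\in(0,1)$ and $C>0$ such that $|E(\x)-E(\x^\star)|^{1-\vartheta}\le C\norm{\nabla E(\x)}$ on a ball around $\x^\star$.
The convergence argument follows~\cite{haraux,barta}, and the countable covering follows~\cite{panageas}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Under (S2), $T$ is convex with a unique minimiser, so it is coercive and $\nabla T$ vanishes only at $\bm{0}$.
In both cases, therefore, $\Ham$ is coercive.
Since $\dot\Ham\le0$, each trajectory exists for all $t\ge0$ and stays in a compact sublevel set $\Omega$.

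(a) The wells are exponentially stable by Theorem~\ref{thm:linear}.
We claim that there are an analytic function $E$ and constants $c,C>0$ such that
\begin{equation}\label{eq:angle}
  \dot E\le-c\norm{\nabla\Ham}^2,\qquad \norm{\nabla E}+\norm{\mathrm{f}}\le C\norm{\nabla\Ham}\qquad\text{on }\Omega .
\end{equation}
Under (S1), take $E=\Ham$.
Under (S2), take $E=\Ham+\eta\,\p^\top\nabla V(\q)$ with $\eta>0$.
The only zero of $\nabla T$ is nondegenerate, so $\norm{\p}\le C_1\norm{\nabla T(\p)}$ on $\Omega$.
This gives the second bound in \eqref{eq:angle}.
By Young's inequality,
\begin{align*}
  \dot E&=-\nabla T^\top\mR_p\nabla T+\eta\big(\p^\top\nabla^2V\,\nabla T-\norm{\nabla V}^2-\nabla V^\top\mR_p\nabla T\big)\\
  &\le-(c_1-\eta C_2)\norm{\nabla T}^2-\tfrac\eta2\norm{\nabla V}^2 ,
\end{align*}
with $c_1,C_2>0$ independent of $\eta$.
This gives the first bound for small $\eta$.

Let $\x^\star$ be an accumulation point of a trajectory in $\Omega$, and normalise $E(\x^\star)=0$, so that $E$ decreases to zero along the trajectory.
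If it reaches zero in finite time, the trajectory is stationary by \eqref{eq:angle}.
Otherwise, while the trajectory is in the {\L}ojasiewicz ball around $\x^\star$, \eqref{eq:angle} yields
\[
  -\frac{\mathrm{d}}{\mathrm{d}t}E^\vartheta=-\vartheta E^{\vartheta-1}\dot E
  \ge c_2\frac{\norm{\nabla\Ham}^2}{\norm{\nabla E}}\ge c_3\norm{\dot\x}
\]
with $c_2,c_3>0$.
Choose a time at which $\norm{\x-\x^\star}+E(\x)^\vartheta/c_3$ is smaller than the radius of the ball.
Integrating from that time shows that the trajectory never leaves the ball and has finite length.
It therefore converges, and its limit is an equilibrium.

(b) By Theorems~\ref{thm:linear} and~\ref{thm:cone}, we can cover $\Xs$ by countably many open sets $\mathcal{N}_i$ whose sets $Z_i$ have Hausdorff dimension at most $n_x-1$.
A trajectory that converges to a point of $\Xs$ eventually stays in one $\mathcal{N}_i$.
Hence
\[
  \mathcal{W}^s(\Xs)\subseteq\bigcup_i\bigcup_{l=0}^\infty\mathcal{F}_l^{-1}(Z_i).
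\]
Each $\mathcal{F}_l$ is a $C^1$ diffeomorphism onto an open set, so this countable union has Hausdorff dimension at most $n_x-1$.
By (a), the complement of $\mathcal{W}^s(\Xs)$ is the union of the basins of the wells.
These basins are open, and convergence in them is exponential.

(c) Let $\cc\notin\Xb$ be a critical point with $\nabla^2V(\cc)\succeq\bm{0}$.
Choose a nonnegative $B\in C_c^\infty(\R^n\setminus\Xb)$ equal to $\norm{\x-\cc}^2$ near $\cc$.
Then $\cc$ is a nondegenerate minimum of $V+\eta B$, and Theorem~\ref{thm:linear} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorems~\ref{thm:trapfree}, \ref{thm:linear} and~\ref{thm:general}.
\end{proof}

\section{Approximation Analysis}
\label{app:approx}

We first construct suitable coordinates.
In these coordinates we represent the target exactly by a continuous distribution of charges, which we then discretise.
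Finally, we pass from energies to vector fields.

We use two published results.
Softplus networks with one hidden layer approximate any smooth function in $C^r$ on any compact set~\cite[Theorem~4.1]{pinkus}.
By the Morse lemma~\cite[Lemma~2.2]{milnor}, a smooth function equals a constant plus a diagonal quadratic form in suitable smooth coordinates centred at a nondegenerate critical point.

\subsection{Choice of coordinates}

Call a diffeomorphism of $\R^n$ a \emph{flow map} if it is the time-one map of a smooth, compactly supported, time-dependent vector field.
The following statement is in the spirit of the Sobolev universality theorems of~\cite{ishikawa}.

\begin{theorem}[Approximation of flow maps]\label{thm:flow}
For every flow map $\Phi^\star$, compact $K$ and $r\ge0$, there are compositions of layers \eqref{eq:layer} that converge to $\Phi^\star$ in $C^r(K)$.
\end{theorem}
\begin{proof}
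Take a closed ball whose interior contains $K$ and the support of the generating field.
Approximate that field in $C^{r+1}$ on the product of $[0,1]$ with this ball by
\[
  Y_t=\sum_{i=1}^MY_t^i,\qquad Y_t^i(\x)=\bm{w}_i\,\sigma(\bm{a}_i^\top\x+b_i+b_i't).
\]
The field $Y_t$ is globally Lipschitz.
By continuous dependence for the variational equations, its time-one map is as close to $\Phi^\star$ in $C^r(K)$ as we wish.
Fix such a $Y$, put $h=1/L$, and define
\[
  \Psi_{t,h}=(\mathrm{id}+hY_t^M)\circ\dots\circ(\mathrm{id}+hY_t^1),\qquad
  \Phi_L=\Psi_{(L-1)h,h}\circ\dots\circ\Psi_{0,h}.
\]
For large $L$ every factor is a layer \eqref{eq:layer}.
Since $\Psi_{t,h}=\mathrm{id}+hY_t+O(h^2)$ locally uniformly, the discrete Gr\"onwall inequality shows that $\Phi_L$ converges locally uniformly to the time-one map of $Y$.

For derivatives, use the tangent lift $\mathcal{T}G(\x,\bxi)=(G(\x),\mathrm{D}G(\x)\bxi)$.
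It is linear in $G$ and respects composition and the identity.
Hence $\mathcal{T}^r\Phi_L$ is the same scheme applied to the fields $\mathcal{T}^rY_t^i$, and the flow of $\mathcal{T}^rY_t$ is the $r$-fold lift of the flow of $Y_t$.
The same Gr\"onwall argument gives locally uniform convergence of $\mathcal{T}^r\Phi_L$, and therefore convergence of $\Phi_L$ in $C^r(K)$.
\end{proof}

\begin{theorem}[Normal form of a trap-free energy]\label{thm:normal}
Let $V^\star$ be a trap-free multi-well energy, $t_2>0$ and $r\ge2$.
There are multi-well energies $V$ for $\Xb$, with $\norm{V-V^\star}_{C^r(\R^n)}$ arbitrarily small, and flow maps $\Phi^\star$ fixing every well, such that $W=V\circ(\Phi^\star)^{-1}$ satisfies:
\begin{itemize}
  \item[(N1)] $W(\y)=\norm{\y-\xb_k}^2$ near each $\xb_k$;
  \item[(N2)] $\Delta W<0$ at every critical point in $\{0<W\le t_2\}$.
\end{itemize}
\end{theorem}
\begin{proof}
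\emph{Step 1: nondegenerate critical points.}
Let $\Omega'=\{V^\star\le t_2+1\}$.
The wells are isolated critical points, so the other critical points in $\Omega'$ form a compact set.
Choose a bounded open neighbourhood $O$ of this set such that $\nabla^2V^\star$ has a negative eigenvalue on its closure.
Choose $\chi\in C_c^\infty(\R^n\setminus\Xb)$ with $\chi=1$ on $O$, and set $V(\x)=V^\star(\x)+\chi(\x)\,\bm{a}^\top\x$.

For small $\bm{a}$, the function $V$ is a multi-well energy and $\{V\le t_2\}\subseteq\Omega'$.
It has no critical point in the compact set $(\Omega'\cap\operatorname{supp}\chi)\setminus O$, on which $\nabla V^\star\ne\bm{0}$.
Its critical points in $\Omega'\setminus\Xb$ therefore lie in $O$, where $\nabla^2V=\nabla^2V^\star$.
By Sard's theorem we can take $-\bm{a}$ to be a regular value of $\nabla V^\star$.
Then the critical points in $\{V\le t_2\}$ are nondegenerate, and hence finite in number.
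Each of them, apart from the wells, has a negative Hessian eigenvalue.

\emph{Step 2: local coordinates.}
Let $\cc$ be one of these points, translated to the origin.
The Morse lemma gives a local diffeomorphism $h$ with $h(\bm{0})=\bm{0}$ and $V(h^{-1}(\y))=V(\cc)+\sum_i\lambda_iy_i^2$.
Rescaling the coordinates changes the moduli of the $\lambda_i$ at will.
We arrange that all $\lambda_i=1$ if $\cc$ is a well, and that $\sum_i\lambda_i<0$ otherwise.
After reflecting one coordinate if necessary, $\bm{B}=\mathrm{D}h(\bm{0})$ has positive determinant.

\emph{Step 3: extension to a flow map.}
Take a smooth path $\bm{B}_t$ of invertible matrices from $\bm{I}$ to $\bm{B}$, and put $h_t(\x)=\bm{B}_t\bm{B}^{-1}h(t\x)/t$.
This family extends smoothly to $t=0$ and joins the identity to $h$ through local diffeomorphisms fixing the origin.
By compactness of $[0,1]$, the field $(\partial_th_t)\circ h_t^{-1}$ is defined on one ball for all $t$.
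Multiply it by a cutoff that is supported in this ball and equals one near the origin.
The time-one map of the resulting field agrees with $h$ near the origin.
Doing this at all the points $\cc$, with disjoint supports, defines $\Phi^\star$.
It fixes these points, which are therefore exactly the critical points of $W$ in $\{W\le t_2\}$.
Step~2 now gives (N1) and (N2).
\end{proof}

\subsection{Exact representation by charges}

Adapting the Laplacian to a given function is an idea familiar from Calabi's work on harmonic one-forms~\cite{calabi}, and composing with a strongly convex function is a standard device in potential theory.
Here the resulting potential must also have exactly the poles and the total charge that the network can express.

\begin{theorem}[Representation of a normal form]\label{thm:representation}
Let $W$ be a multi-well energy satisfying (N1) and (N2).
Let $0<t_1<t_2$ and $\Omega=\{W\le t_1\}$.
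There are $\rho>0$, a nonnegative $\mu\in C_c^\infty(\R^n)$ with $\int\mu=m$, and a smooth $\psi^\star:\R\to\R$ with $\psi^\star(0)=0$ and positive derivative, with the following property.
For
\[
  g=\sum_kP_\rho(\cdot-\xb_k),\qquad v^\star=\Gamma_0*\mu-\sum_k\Gamma_\rho(\cdot-\xb_k),
\]
the function $1+v^\star/g$ is smooth and positive on $\Omega$, and
\begin{equation}\label{eq:exact}
  W=\psi^\star\big(g^{-1/n}(1+v^\star/g)^{-1/n}\big)\qquad\text{on }\Omega .
\end{equation}
\end{theorem}
\begin{proof}
Write $d_k(\y)=\norm{\y-\xb_k}^2$.
By (N1) and coercivity, there is $t_0\in(0,t_1)$ such that $\{W\le t_0\}$ is the disjoint union of the balls $\{d_k\le t_0\}$, with $W=d_k$ on the $k$-th ball.

\emph{Step 1: a subharmonic function of $W$.}
The open sets $\{\lambda\norm{\nabla W}^2>\Delta W\}$ increase with $\lambda$.
By (N2) they cover the compact set $\{t_0\le W\le t_2\}$, so a single $\lambda>0$ suffices.
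Choose a smooth $\kappa:(0,t_2)\to(0,\infty)$ with
\[
  \kappa(t)>\frac n{2t}\ \text{ on }(0,t_0],\qquad \kappa\ge\lambda\ \text{ on }[t_0,t_2),
\]
and such that
\[
  \kappa(t)=\frac{n}{2t(1-2t^{n/2})}\ \text{ near }0,\qquad \kappa(t)=(t_2-t)^{-2}\ \text{ near }t_2 .
\]
Near zero, $1-\frac12t^{-n/2}$ solves the linear equation $z'=-\kappa z$.
Continue it to a solution $z$ on $(0,t_2)$.
Then $z<0$, and near $t_2$ it is a multiple of $\exp(-1/(t_2-t))$.
Hence $\phi(t)=-\int_t^{t_2}z$, extended by zero for $t\ge t_2$, is smooth on $(0,\infty)$.
It is positive with negative derivative on $(0,t_2)$.

The function $u_0=\phi(W)$ has compact support, and
\[
  \Delta u_0=-\phi'(W)\big(\kappa(W)\norm{\nabla W}^2-\Delta W\big)>0\qquad\text{on }\{0<W<t_2\}.
\]
For $W\ge t_0$ this follows from the choice of $\lambda$.
For $W\le t_0$ it follows from $\norm{\nabla W}^2=4W$ and $\Delta W=2n$.
Integrating $z$ shows that, near $\xb_k$,
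\begin{equation}\label{eq:nearwell}
  u_0=\text{const}+d_k-\Gamma_0(\cdot-\xb_k).
\end{equation}
Thus $w_0=u_0+\sum_k\Gamma_0(\cdot-\xb_k)$ extends smoothly to $\R^n$.
Its Laplacian equals $2n$ near the wells, is positive on all of $\{W<t_2\}$, and vanishes elsewhere.

\emph{Step 2: the charges.}
Choose $\zeta\in C_c^\infty(\{W<t_2\})$ with $\zeta=1$ on $\Omega$.
Choose a smooth $\chi:\R\to[0,1]$ with $\chi(t)=1$ for $t\le t_0/4$ and $\chi(t)=0$ for $t\ge t_0/2$.
With $e_\rho$ from Theorem~\ref{thm:kernels}, put
\[
  w=w_0-\zeta\sum_k\big(1-\chi(d_k)\big)e_\rho(d_k),\qquad \phi_\rho=\phi+\chi e_\rho .
\]
As $\rho\to0$, the difference $w-w_0$ tends to zero in $C^2$.
It is supported in $\operatorname{supp}\zeta$, where $\Delta w_0$ has a positive minimum.
So $\Delta w\ge0$ for small $\rho$.
For small $\rho$ we also have $\phi_\rho'<0$ on $[t_0/4,t_1]$, while $\phi_\rho'=\phi'+e_\rho'<0$ on $(0,t_0/4]$ for every $\rho$.
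Fix such a $\rho$.
Since $\phi_\rho(t_1)=\phi(t_1)>0$, the function $\phi_\rho$ is positive on $(0,t_1]$.

Let $\omega$ be the area of the unit sphere in $\R^n$, with $\omega=2$ for $n=1$.
Then $\Gamma_0/\omega$ is a fundamental solution of $\Delta$.
Put $\mu=\Delta w/\omega$, which is smooth, nonnegative and compactly supported.
The function $u_1=w-\sum_k\Gamma_0(\cdot-\xb_k)$ is integrable and compactly supported.
As a distribution it satisfies $\Delta u_1=\omega(\mu-\sum_k\delta_{\xb_k})$, where $\delta_{\xb_k}$ is the Dirac mass.
Compact support gives $\langle\Delta u_1,1\rangle=0$ and $u_1=(\Gamma_0/\omega)*\Delta u_1$.
These identities say that
\[
  \int\mu=m,\qquad w=\Gamma_0*\mu .
\]

\emph{Step 3: the outer function.}
On $\Omega\setminus\Xb$, where $\zeta=1$, the definitions of $e_\rho$ and $w$ give
\[
  g+v^\star=u_1+\sum_ke_\rho(d_k)=u_0+\sum_k\chi(d_k)e_\rho(d_k)=\phi_\rho(W).
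\]
The last equality uses the description of $\{W\le t_0\}$ as a disjoint union of balls.
Hence $1+v^\star/g>0$ on $\Omega\setminus\Xb$.
Since $v^\star$ and $1/g$ are smooth on $\R^n$, so is $1+v^\star/g$, and it equals one at the wells.

By \eqref{eq:nearwell}, the function $\phi_\rho(t)-\rho^2(t+\rho^2)^{n/2}t^{-n}$ extends smoothly across $t=0$.
Therefore
\[
  h(t)=\phi_\rho(t)^{-1/n}=t\,\big(t^n\phi_\rho(t)\big)^{-1/n}
\]
is smooth on $[0,t_1]$, with $h(0)=0$ and $h'>0$ on this closed interval.
Let $\psi^\star$ be its inverse, extended to a smooth function on $\R$ with positive derivative.
Since $(g+v^\star)^{-1/n}=h(W)$, we obtain \eqref{eq:exact}.
\end{proof}

\subsection{Universal approximation of energies}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We may assume that $r\ge2$ and that $K$ is a closed ball containing the wells.
Put $t_1=\max_KV^\star+1$ and $t_2=t_1+1$.
Take $V$, $\Phi^\star$ and $W$ from Theorem~\ref{thm:normal} with $\norm{V-V^\star}_{C^r(\R^n)}<\min\{1,\delta/2\}$.
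Then $\Phi^\star(K)\subset\{W<t_1\}$, and it remains to approximate $V=W\circ\Phi^\star$ on $K$.

Apply Theorem~\ref{thm:representation}, and keep its $\rho$ fixed from now on.
Before composition with $\Phi$, the network \eqref{eq:sh} is
\begin{equation}\label{eq:latent}
  \widehat W(\y;\yb_1,\dots,\yb_m)=\psi\big(g^{-1/n}\,\sigma_\tau(1+v/g)^{-1/n}\big),
  \qquad \sigma_\tau(t)=\tau\sigma(t/\tau).
\end{equation}
Near $\yb_k$ we have $g^{-1/n}=\norm{\y-\yb_k}^2(\norm{\y-\yb_k}^{2n}g)^{-1/n}$.
Hence $g^{-1/n}$, $1/g$ and $\widehat W$ are jointly analytic in $\y$ and the distinct points $\yb_1,\dots,\yb_m$.
We first take $\yb_k=\xb_k$ and compare \eqref{eq:latent} with \eqref{eq:exact}.

\emph{Charges.}
As $\rho'\to0$, $\Gamma_{\rho'}\to\Gamma_0$ locally in $L^1$.
Letting derivatives fall on $\mu$ shows that $\Gamma_{\rho'}*\mu\to\Gamma_0*\mu$ in $C^r(\Omega)$.
For fixed $\rho'>0$, partition $\operatorname{supp}\mu$ into small cells, with masses $\alpha_j$ and sample points $\bm{z}_j$.
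Since $\Gamma_{\rho'}$ is smooth, $\sum_j\alpha_j\Gamma_{\rho'}(\cdot-\bm{z}_j)$ converges to $\Gamma_{\rho'}*\mu$ in $C^r(\Omega)$ as the cells shrink.
The masses sum to $m$, and multiplying them by a factor slightly below one gives $\sum_j\alpha_j<m$.
So functions $v$ as in \eqref{eq:sh} approximate $v^\star$ in $C^r(\Omega)$.

\emph{Softplus.}
As $\tau\to0$, $\sigma_\tau$ tends to the identity with all derivatives on compact subsets of $(0,\infty)$.
The range of $1+v^\star/g$ on $\Omega$ lies in the interior of such a subset.

\emph{Outer function.}
Let $I$ be a compact interval containing zero, and choose $0<c_0<\min_I(\psi^\star)'$.
Extend $(\psi^\star)'-c_0$ from $I$ to a nonnegative function in $C_c^\infty(\R)$.
Convolve it with the probability density $\frac\gamma2\operatorname{sech}^2(\gamma t)$ for large $\gamma$, and replace the convolution by a Riemann sum.
Adding $c_0$ and integrating from zero gives networks \eqref{eq:psi} that approximate $\psi^\star$ in $C^{r+1}(I)$.

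By the chain rule, these three approximations make $\widehat W(\cdot\,;\xb_1,\dots,\xb_m)$ arbitrarily close to $W$ in $C^r(\Omega)$.
Fix $v$, $\tau$ and $\psi$ so that its composition with $\Phi^\star$ is within $\delta/4$ of $V$ in $C^r(K)$.
By Theorem~\ref{thm:flow}, let $\Phi\to\Phi^\star$ in $C^r(K)$.
Then $\Phi(\xb_k)\to\xb_k$, and joint smoothness gives
\[
  V_\bth=\widehat W\big(\Phi(\cdot);\Phi(\xb_1),\dots,\Phi(\xb_m)\big)\longrightarrow
  \widehat W\big(\Phi^\star(\cdot);\xb_1,\dots,\xb_m\big)\qquad\text{in }C^r(K).
\]
Eventually $\norm{V_\bth-V^\star}_{C^r(K)}<\delta$.
The wells of $V_\bth$ are exactly $\xb_1,\dots,\xb_m$.
\end{proof}

\subsection{Universal approximation of dynamics}

Writing a system with a strict Lyapunov function as a matrix times a gradient is a known technique~\cite{mclachlan,barta}.
We need a representation that is smooth and strictly dissipative at the equilibria too, with all wells at energy zero.

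\begin{theorem}[Port-Hamiltonian form of gradient-like systems]\label{thm:phform}
A vector field $\mathrm{f}^\star$ as in Theorem~\ref{thm:dynamics} can be written as $(\mJ^\star-\mR^\star)\nabla V^\star$, where $\mJ^\star$ is smooth and skew-symmetric, $\mR^\star\succ\bm{0}$ is smooth and symmetric, and $V^\star$ is a trap-free multi-well energy for the set of sinks.
\end{theorem}
\begin{proof}
\emph{Step 1: a nondegenerate Lyapunov function.}
Let $L$ be the coercive function in the definition of gradient-like.
The flow exists for all $t\ge0$, and $L_1=L+\int_0^1L\circ\mathcal{F}_t\,\mathrm{d}t$ is smooth and coercive.
Away from the equilibria, $\dot L_1=\dot L+L\circ\mathcal{F}_1-L<0$.

Let $\cc$ be an equilibrium with linearisation $\mA$.
Solving Lyapunov equations on the stable and unstable subspaces gives a symmetric $\bm{Q}_{\cc}$ with $\bm{Q}_{\cc}\mA+\mA^\top\bm{Q}_{\cc}\prec\bm{0}$.
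Take cutoffs $\chi_{\cc}$ equal to one near $\cc$, with small disjoint supports, and put
\[
  E=L_1+\eta\sum_{\cc}\chi_{\cc}(\x)\,(\x-\cc)^\top\bm{Q}_{\cc}(\x-\cc).
\]
On a neighbourhood of $\cc$ independent of $\eta>0$, we have $\dot E\le-\eta\,c_1\norm{\x-\cc}^2$ with $c_1>0$.
On the rest of the supports, $\dot L_1$ has a negative maximum.
So for small $\eta$, $\dot E<0$ away from the equilibria.

The function $\dot E$ has a maximum at $\cc$, where its gradient is $\mA^\top\nabla E(\cc)$.
Since $\mA$ is invertible, $\nabla E(\cc)=\bm{0}$.
Thus the critical points of $E$ are exactly the equilibria.
With $\mS=\nabla^2E(\cc)$, Taylor expansion of $\dot E$ gives $\mS\mA+\mA^\top\mS\prec\bm{0}$.
In particular, $\mS$ is invertible.

\emph{Step 2: the matrices.}
Near $\cc$, the map $\nabla E$ is a local diffeomorphism.
Hadamard's lemma, applied to $\mathrm{f}^\star\circ(\nabla E)^{-1}$, gives a smooth $\mM$ with $\mathrm{f}^\star=\mM\nabla E$ and $\mM(\cc)=\mA\mS^{-1}$.
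At $\cc$ we have $\mM+\mM^\top=\mS^{-1}(\mS\mA+\mA^\top\mS)\mS^{-1}\prec\bm{0}$, so $\mM+\mM^\top\prec\bm{0}$ nearby.
Away from the equilibria, the matrix
\[
  \mM=\frac{\mathrm{f}^\star\nabla E^\top-\nabla E\,(\mathrm{f}^\star)^\top+\dot E\,\bm{I}}{\norm{\nabla E}^2}
\]
also satisfies $\mM\nabla E=\mathrm{f}^\star$ and $\mM+\mM^\top\prec\bm{0}$.
Both properties are preserved by convex combinations, so a partition of unity gives such an $\mM$ on $\R^n$.
By Theorem~\ref{thm:linear}, $\nabla^2E$ is positive definite at the sinks and has a negative eigenvalue at every other equilibrium.

\emph{Step 3: equal depths.}
Add a constant so that $E>0$, and put $E_k=E(\xb_k)$.
For small $\eta'>0$, the components of $\{E<E_k+2\eta'\}$ containing the sinks $\xb_k$ are disjoint balls in Morse coordinates.
On the $k$-th ball replace $E$ by $h_k(E)$, where $h_k$ is smooth, $h_k'>0$, $h_k(E_k)=0$, and $h_k(t)=t$ for $t\ge E_k+\eta'$.
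The resulting function $V^\star$ is a trap-free multi-well energy, and $\nabla V^\star=\nu\nabla E$ for a smooth $\nu>0$.
Let $\mJ^\star$ and $-\mR^\star$ be the skew-symmetric and symmetric parts of $\mM/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
Enlarge $K$ to a closed ball whose interior contains the sinks and the closure of the forward orbit of $K_0$.
Take the representation of Theorem~\ref{thm:phform}, and choose $\varepsilon>0$ with $\mR^\star\succ\varepsilon\bm{I}$ near $K$.
In $C^r(K)$, approximate $\frac12\mJ^\star$ by $\bm{N}_1$ and the smooth matrix function $(\mR^\star-\varepsilon\bm{I})^{1/2}$ by $\bm{N}_2$.
Approximate $V^\star$ in $C^{r+1}(K)$ by Theorem~\ref{thm:universal}.
Then $\mathrm{f}_\bth$ is arbitrarily close to $\mathrm{f}^\star$ in $C^r(K)$.

At each sink, choose a quadratic Lyapunov function of the linearisation and a small sublevel ellipsoid $\mathcal{E}_k\subset K$ of diameter less than $\delta$.
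If the ellipsoid is small enough, this function decays exponentially in $\mathcal{E}_k$ along every field that vanishes at $\xb_k$ and is sufficiently $C^1$-close to $\mathrm{f}^\star$.
So $\mathcal{E}_k$ is forward invariant and attracted to $\xb_k$ for both $\mathrm{f}^\star$ and $\mathrm{f}_\bth$.
By compactness of $K_0$, there is a time $t^\star$ at which all trajectories of $\mathrm{f}^\star$ from $K_0$ lie in the interiors of these ellipsoids.
For $\mathrm{f}_\bth$ close enough to $\mathrm{f}^\star$, Gr\"onwall's inequality keeps corresponding trajectories within $\delta$ on $[0,t^\star]$ and places them in the same ellipsoid at time $t^\star$, uniformly over $K_0$.
Both then stay in that ellipsoid and converge to its centre.
\end{proof}

\end{document}
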